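# Training EnSurv by Stochastic Gradient Descent: Minimax Rates without a Global Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting how long a transplanted kidney will function requires learning a conditional distribution from right-censored records. EnSurv (Pathak et al., 2026) fits a neural generator by an energy score with pooled Kaplan–Meier completion. Its consistency theorem has no rate and assumes that a nonconvex objective has been minimized globally, up to a vanishing error. We remove this assumption for two kinds of finite two-layer network and obtain the optimal rate. Suppose that there are $d$ covariates and that the target distribution function is $s$-Hölder, with a regular positive density. One pass of stochastic gradient descent, with $m\ge2$ noise draws per record, then has excess risk of order at most
$$\{n^{-2s/(2s+d)}+(nm)^{-2s/(2s+d+1)}\}\log^2n$$
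for a rectified network with a fixed preconditioner on its output layer. We show that $n^{-2s/(2s+d)}$ is a minimax lower bound. For periodic problems, a cosine network attains the minimax exponent without preconditioning. With a conditional tail in place of the pooled one, the same bounds hold for the true survival distribution.

## 1. Introduction

Decisions about a donor kidney depend on the whole distribution of the time to graft failure. Registries reveal this time only in part, since many grafts are still working when follow-up ends. A generative survival model turns such records into a sampler of failure times for each donor–recipient profile.

EnSurv (Pathak et al., 2026) is a model of this kind, built on engression (Shen and Meinshausen, 2025). It completes censored records from a pooled Kaplan–Meier (KM) curve and minimizes an empirical energy score $\widehat R_n$. Its main result, Theorem 3 of that paper, concerns a fixed compact family $\Theta$. It shows that the population risk of $\widehat\nu_n$ tends to the minimum over $\Theta$, provided that
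$$\widehat R_n(\widehat\nu_n)\le\inf_{\Theta}\widehat R_n+o_P(1).\tag{1}$$
The theorem does not say how to achieve (1) or how fast the risk converges. Its target also differs in general from the true survival law.

Rates are known for uncensored engression. For an $s$-Hölder generator with $d$ covariates and scalar noise, Huang et al. (2026) and Chen et al. (2026) bound the excess risk by $n^{-s/(2s+d+1)}$, up to logarithms. Tan et al. (2026) sharpen these bounds by localization. Chai et al. (2026, Corollary 4.2) obtain $n^{-2s/(2s+d+1)}$ for scalar responses, using on the order of $n^{2s/(2s+d+1)}$ noise draws per record. All these results concern exact or approximate global minimizers. For $s\le1$, local averaging attains the faster rate $n^{-2s/(2s+d)}$ (Pic et al., 2023).

Less is known about training. The energy score is nonconvex even as a function of the generator's output, so linearizing a wide network (Jacot et al., 2018; Chizat et al., 2019) does not give a convex problem. Gradient flows of kernel discrepancies over distributions have been studied by Arbel et al. (2019), Duong et al. (2024) and Chizat et al. (2026). For parametric generators, Mroueh and Nguyen (2021) give a sufficient condition for convergence, and Kang et al. (2026) analyze a preconditioned method under gradient-dominance and projection-residual conditions. We know of no earlier minimax rate for a gradient-trained engression model.

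We compare the network with an ideal recursion that moves every generated point by a monotone map. Our assumptions concern the data distribution and the tuning, and none concerns the training path. There are three contributions.

1. We prove a stability bound for stochastic gradient descent (SGD) on the unsmoothed energy score, in which errors grow only polynomially in the training time.
2. We replace (1) by an explicit polynomial-time algorithm whose excess EnSurv risk is minimax optimal up to $\log^2n$. With two draws per record it has the exponent of Chai et al. (2026). With $n^{1/(2s+d)}$ draws it has the optimal exponent.
3. We obtain the same rate for the true survival law under covariate-dependent censoring.

Section 2 shows why small gradients are not enough. Section 3 describes the method, Section 4 states the results, and Section 5 discusses their scope. The proofs are in the supplementary material.

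## 2. Motivating Example: A Stationary Point with Large Risk

Take no covariates, uniform noise $\epsilon$ on $[0,1]$, and a uniform target with distribution function $F$. Let the generator $U$ range over trigonometric polynomials of degree $J$. The smallest excess risk in this family tends to zero as $J\to\infty$.

Consider $U=u_0+u_1\cos(2\pi J\epsilon)$, with $(u_0,u_1)$ minimizing the risk. We have $u_1\ne0$, because a small amplitude increases the dispersion to first order and the absolute error only to second order. The derivative of the risk in a direction $D$ is $2\int_0^1(F-F_U)(U)\,D\,d\epsilon$, where $F_U$ is the distribution function of $U$.

The function $(F-F_U)(U)$ is even and has period $1/J$. It is therefore orthogonal to all sines and to the cosines of frequencies $1,\dots,J-1$. The choice of $(u_0,u_1)$ makes it orthogonal to the two remaining basis functions. Hence $U$ is stationary in the whole family. Yet its law is an arcsine law that does not depend on $J$, so its excess risk is a positive constant.

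## 3. Methodology

### 3.1 Problem Formulation

We observe $2n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$, $\delta=\mathbf 1\{T\le C\}$ and $X\in[0,1]^d$. Let $\tau$ be the prediction horizon and $\tau_1>\tau$ a later time. Suppose that failure times have a known positive lower bound.

All times are measured on the logarithmic scale, normalized affinely so that this lower bound is $0$ and $\tau_1$ is $1$. Let $a\in(0,1)$ be the image of $\tau$. The normalization multiplies risks by a constant. The proofs apply equally on the original time scale, where the lower bound can be zero.

Given a survival function $S(\cdot\mid x)$, the *$S$-completion* of a record is $\min(Y,1)$ if $\delta=1$ or $Y\ge1$. Otherwise it is a draw from $(Y,1]$ that exceeds $z\in[Y,1)$ with probability $S(z\mid X)/S(Y\mid X)$, where $0/0=1$.

Let $S^\#$ be the population limit of the pooled KM curve. Write $F^*$ for the conditional distribution function (CDF) of the $S^\#$-completion and $F^T$ for that of $T$. A subscript $a$ denotes the CDF after taking the minimum with $a$. Thus $F^*_a$ is the EnSurv target at horizon $\tau$. Define
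$$\mathcal D(F,H)=\mathbb E_X\int_{\mathbb R}\{F(z\mid X)-H(z\mid X)\}^2\,dz .$$
By Proposition 1 of Pathak et al. (2026), the EnSurv population risk of a predictive CDF $F$ satisfies
$$R(F)-R^*=\mathcal D(F,F_a^*),\tag{2}$$
where $R^*$ is the minimum over all conditional laws.

### 3.2 Model Formulation

Let $\epsilon$ be uniform on $[0,1]$ and write $y=(x,\epsilon)$. The generator is
$$U(y)=\epsilon+c^\top\varphi_\omega(y),\qquad \varphi_\omega(y)=\frac{\alpha}{\sqrt M}\big(\sigma(w_i^\top y-b_i)\big)_{i=1}^M .$$
Both $c\in\mathbb R^M$ and $\omega=(w_i,b_i)_{i\le M}$ are trained, and initially $c=0$. This is a pre-additive noise model once a zero coordinate is appended to the covariates, since $y=(x,0)+(0,\epsilon)$.

### 3.3 Estimation

The first $n$ records form a pilot sample, from which we compute a tail $\widehat S$. The *pooled tail* is the KM estimator. The *conditional tail* is a local least-squares estimator, defined in Section A.

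For each of the other $n$ records, draw its $\widehat S$-completion $Z^\dagger$. Also draw an independent $W$ from a fixed $C^\infty$ density with compact support in $(a,1)$. The response $Z$ equals $Z^\dagger$ if $Z^\dagger\le W$, and is uniform on $(W,1)$ otherwise. This spreads out the terminal atom and leaves $\min(Z^\dagger,a)$ unchanged.

Each step uses one new pair $(X,Z)$ and $m\ge2$ fresh noises. With $y_j=(X,\epsilon_j)$ and $u_j=U(y_j)$, the loss is
$$\mathcal L=\frac1m\sum_j|Z-u_j|-\frac1{2m(m-1)}\sum_{j\ne l}|u_j-u_l| .$$
We take $\operatorname{sgn}(0)=0$ when differentiating, and update
$$c\leftarrow c-\tfrac\eta2A\nabla_c\mathcal L,\qquad \omega\leftarrow\omega-\tfrac\eta2\nabla_\omega\mathcal L,\qquad \eta=\frac{\log n}{\kappa^2n}.\tag{3}$$
Here $A$ is a fixed matrix and $\kappa$ is the lower bound in (B1) and (B2) below. Let $U_k$ be the generator after $k$ steps and put $t_k=k\eta$. The fitted model is $U_n$ clipped to $[0,a]$, and $\widehat F_n$ denotes its conditional CDF.

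### 3.4 Model Architecture

Let $s>0$ be the smoothness. Put $\theta=1$ for the rectified network and $\theta=s$ for the cosine network, and set
$$h=\max\{n^{-1/(2s+d)},(nm)^{-1/(2s+d+\theta)}\}.\tag{4}$$

**Rectified network.** Take $\alpha=1$ and $\sigma(u)=u_+^\ell$, where the integer $\ell\ge1$ satisfies $s<s_0:=\ell+1+d/2$. The ordinary ReLU is therefore allowed when $s<2+d/2$. Initialize independently, with $w_i$ uniform on the unit sphere and $b_i$ uniform on $[-2\sqrt{d+1},2\sqrt{d+1}]$. With $\varphi$ the initial feature vector and $X_i$ the pilot covariates, set
$$A=(\widehat\Sigma+\lambda I)^{-1},\qquad \widehat\Sigma=\frac1n\sum_{i=1}^n\int_0^1\varphi(X_i,e)\varphi(X_i,e)^\top de,\qquad\lambda=h^{2s_0}.$$

**Cosine network.** Take $\sigma=\cos$ and $A=I$, so that (3) is plain SGD. Let $\mathcal J$ be the set of integer points in $[-\lceil h^{-1}\rceil,\lceil h^{-1}\rceil]^d\times[-\lceil h^{-s}\rceil,\lceil h^{-s}\rceil]$, and put $\alpha^2=2|\mathcal J|$. Initialize independently, with $w_i/(2\pi)$ uniform on $\mathcal J$ and $b_i$ uniform on $[0,2\pi]$. These are random Fourier features (Rahimi and Recht, 2007).

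In both cases $M=\lceil n^{q}\rceil$, where $q$ is fixed and sufficiently large in terms of $s$, $d$ and $\ell$. The number of arithmetic operations is polynomial in $n$ and $m$.

## 4. Theoretical Properties

We first show that SGD follows an ideal recursion, and that this recursion converges while remaining smooth. We then derive the rate for a general response, apply it to censored data, and give the lower bound. Supporting lemmas are in Section A and all proofs are in Section B.

Let $\mu$ be the law of $(X,\epsilon)$, and let $\|\cdot\|$ be the norm of $\mathcal H=L^2(\mu)$. For $U\in\mathcal H$, let $F_U$ be its conditional CDF. A tilde denotes the average of left and right limits in $z$. For a function $v(z\mid x)$, we write $v(U)$ for $(x,\epsilon)\mapsto v(U(x,\epsilon)\mid x)$.

Given a target CDF $F^\circ$ and a speed $\rho(x)$, the ideal recursion starts from $\bar U_0=U_0$ and is
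$$H_k=F_{\bar U_k},\qquad v_k=F^\circ-H_k,\qquad \bar v_k=v_k(\bar U_k),\qquad\bar U_{k+1}=\bar U_k-\eta\rho\,\bar v_k .\tag{5}$$
For each $x$ this is an Euler scheme for the flow studied by Duong et al. (2024). Let $L_k$ be the supremum over $x$ of the Lipschitz constant of $v_k(\cdot\mid x)$.

**Proposition 1 (Stability).** *Let $B\ge1$ and $0<\eta<B^{-2}$. Suppose that $U_0\in\mathcal H$, that $F_{U_0}$ and $F^\circ$ have conditional densities at most $B$, and that $0\le\rho\le B$. Let $K$ be a self-adjoint operator on $\mathcal H$ with $0\preceq K\preceq BI$. Suppose that $U_{k+1}=U_k-\eta g_k$ is adapted to a filtration $(\mathcal F_k)$, with*
$$\mathbb E(g_k\mid\mathcal F_k)=K\{(F^\circ-\widetilde F_{U_k})(U_k)\}+\zeta_k,\qquad\|\zeta_k\|\le\beta,\qquad\mathbb E\|g_k\|^2\le V,$$
*where $V\ge1$. Put $\Lambda=\eta\sum_{k<n}(1+t_k)L_k$. Then, for a constant $C_0$ depending only on $B$,*
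$$\mathbb E\,\mathcal D(F_{U_n},H_n)\le C_0e^{C_0\Lambda}\,t_n^2\Big\{\frac1n\sum_{k<n}\|(K-\rho)\bar v_k\|^2+\beta^2+\frac Vn\Big\}.$$

This proposition holds for any architecture and any noise distribution. The iterates may have atoms and need not be monotone in the noise. The operator $K$ has to approximate multiplication by $\rho$ only on the deterministic functions $\bar v_k$.

To state the regularity conditions, fix $\kappa\in(0,1/4]$, $B\ge2$ and $\gamma\in(0,1/2]$. Let $r$ be the largest integer less than $s$. The $C^s$ norm is the maximum of the supremum norms of the derivatives of order at most $r$ and the $(s-r)$-Hölder constants of those of order $r$. For a conditional CDF $F$, consider:

- **(B1)** $X$ has a density $p$ on $[0,1]^d$ with $\kappa\le p\le B$.
- **(B2)** $F(0\mid x)=0$ and $\|F\|_{C^s([0,1]^d\times[0,1))}\le B$. On $[0,1)$, $F(\cdot\mid x)$ has a density with values in $[\kappa,B]$ and $\gamma$-Hölder constant at most $B$.
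- **(B3)** For the cosine network only, $p$ and $F$ have extensions that are $1$-periodic in each coordinate of $x$ and have $C^s$ norm at most $B$.

When $s>1$, Hölder continuity of the density already follows from the $C^s$ bound. The symbol $\lesssim$ hides constants depending only on $s,d,\ell,q,\kappa,B,\gamma,a$ and the law of $W$. We take $\rho=1$ for the rectified network and $\rho=p$ for the cosine network.

**Proposition 2 (The ideal recursion).** *Let (B1)–(B3) hold for $F^\circ$, with $F^\circ(1-\mid x)=1$, and let $U_0=\epsilon$. For all sufficiently small $\eta$, uniformly in $k$,*
$$\|v_k\|_\infty\le Be^{-\kappa^2t_k},\qquad L_k\lesssim e^{-\gamma\kappa^2t_k},\qquad\|\bar v_k\|_{C^s}+\|\partial_\epsilon\bar v_k\|_\infty\lesssim1 .$$
*Moreover, $\bar v_k$ vanishes at $\epsilon\in\{0,1\}$. For the cosine network, the bounds hold for its periodic extension in $x$.*

It follows that $\Lambda$ stays bounded however long the training runs. A direct Gronwall argument would instead lose a factor exponential in $t_n$, which is a power of $n$.

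**Theorem 1 (Rate of SGD).** *Let (B1)–(B3) hold for $F^\circ$, with $F^\circ(1-\mid x)=1$. Run (3) on pairs $(X,Z)$ that are i.i.d. given the pilot sample, with $X\sim p$ and conditional response CDF $F^Z$. Put $\Delta^2=\mathbb E_X\sup_z|F^Z(z\mid X)-F^\circ(z\mid X)|^2$. For either network and all $n,m\ge2$,*
$$\mathbb E\int_0^1\{F_{U_n}(z\mid X)-F^\circ(z\mid X)\}^2dz\lesssim(h^{2s}+\mathbb E\Delta^2)\log^2n .$$

With $\Delta=0$, this is a guarantee for uncensored engression. Its application to censored data is our main result.

**Theorem 2 (EnSurv without an optimization assumption).** *For either network and all $n,m\ge2$, put*
$$\varepsilon_{n,m}=\{n^{-2s/(2s+d)}+(nm)^{-2s/(2s+d+\theta)}\}\log^2n .$$

*(i) (Pooled target) Let (B1)–(B3) hold for $F^*$, and let $\mathbb P(Y\ge1)\ge\kappa$. With the pooled tail,*
$$\mathbb E\,R(\widehat F_n)-R^*\lesssim\varepsilon_{n,m}.$$

*(ii) (True law) Let (B1)–(B3) hold for $F^T$. Suppose that $T\perp C\mid X$, that $\mathbb P(Y\ge1\mid X)\ge\kappa$, and that at each $z\in[0,1)$ the hazard rate of $T$ has $C^s$ norm at most $B$ as a function of $x$. With the conditional tail,*
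$$\mathbb E\,\mathcal D(\widehat F_n,F^T_a)\lesssim\varepsilon_{n,m}.$$

Since $R^*\le\min_\Theta R$, part (i) compares the trained network with the best member of every family $\Theta$. In part (ii), the approximation, estimation, optimization and pooling terms of Proposition S.2 of Pathak et al. (2026) are all replaced by $\varepsilon_{n,m}$. Part (ii) needs no smoothness of the censoring law.

**Theorem 3 (Lower bound).** *Over the distributions allowed in either part of Theorem 2, with or without periodicity, every estimator based on $2n$ records has worst-case expected error $\gtrsim n^{-2s/(2s+d)}$.*

Theorem 2 is therefore optimal up to $\log^2n$ whenever $m\ge n^{\theta/(2s+d)}$.

**Remark 1.** Survival curves can be estimated without the lower bound on the density in (B2). Replace each response $Z$ by a uniform draw on $[0,1]$ with probability $1/2$. The resulting target has density at least $1/2$. By Theorem 1 and the proof of Theorem 2, $2F_{U_n}(z\mid x)-z$ then estimates the target CDF on $[0,a)$ with mean integrated squared error $\lesssim\varepsilon_{n,m}$.

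## 5. Discussion

For smooth targets, the assumption that the EnSurv objective has been minimized globally can be replaced by one pass of SGD. The resulting rate is minimax optimal up to logarithms.

### Limitations and Future Directions

Theorem 2 does not contain Theorem 3 of Pathak et al. (2026) as a special case. Their theorem allows any compact family and needs no smoothness. Ours uses particular networks, a particular initialization, known smoothness, and some follow-up beyond $\tau$. Several of the cited results for global minimizers also cover compositional structure or multivariate responses, which we do not treat.

The width is a large power of $n$, so the hidden weights move little. We do not know whether the logarithms or the term in $m$ are necessary, or whether the rectified network needs its preconditioner. We have run no numerical experiments.

# Supplementary Material

## A. Additional Theoretical Results

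Lemma A.1 gives the two properties of the energy score used in Proposition 1. Lemma A.2 verifies the hypotheses of that proposition for our networks, and Lemma A.3 controls the completions. The errors in Theorems 1 and 2 are at most one, so we assume throughout that $n$ is large.

**Lemma A.1 (Energy inequalities).** *Let $U,D\in\mathcal H$. Let $H$ be the conditional CDF of an integrable variable, with density at most $B$, and put $e=(H-\widetilde F_U)(U)$. Then*
$$\mathcal D(F_{U+D},H)\le\mathcal D(F_U,H)+2\langle e,D\rangle+B\|D\|^2,\qquad\|e\|^2\le B\,\mathcal D(F_U,H).$$

For the next lemma, note that $\partial\mathcal L/\partial u_j=2\chi_j/m$, where
$$\chi_j=\frac1{2(m-1)}\sum_{l\ne j}\{\operatorname{sgn}(u_j-Z)-\operatorname{sgn}(u_j-u_l)\}\in[-1,1].$$
Let $\mathcal K(y,y')=\varphi(y)^\top A\varphi(y')$, and let $K$ be its integral operator on $\mathcal H$. The *slice* of a kernel at $x$ is the operator on $L^2[0,1]$ obtained by fixing both covariate arguments at $x$.

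**Lemma A.2 (Tangent kernel).** *Under the conditions on $p$ in (B1) and (B3), there is an event $\Omega$, determined by the pilot sample and the initialization, with $\mathbb P(\Omega^c)\lesssim1/n$, such that the following hold.*

*(i) $U_{k+1}=U_k-\eta\{m^{-1}\sum_j\chi_j\mathcal K(\cdot,y_j)+\varrho_k\}$, with $\|\varrho_k\|_\infty\le n^{-1/2}$.*

*(ii) On $\Omega$, $\|K\|\lesssim1$, $\sup_y\mathcal K(y,y)\lesssim h^{-d-\theta}$, and every slice of $\mathcal K$ has norm $\lesssim h^{-d}$.*

*(iii) $\mathbb E\,\mathbf 1_\Omega\|(K-\rho)v\|^2\lesssim h^{2s}$ for each nonrandom $v$ with the properties of $\bar v_k$ in Proposition 2.*

The conditional tail is the least-squares estimator of Aalen (1989), localized in the manner of Li and Doss (1995). Its rate follows from standard arguments, which we include for completeness.

Divide $[0,1]^d$ into $J^d$ equal cubes, with $J=\lceil n^{1/(2s+d)}\rceil$. On the cube $\mathcal C$ containing $x$, let $\phi$ be a basis of the polynomials of degree at most $r$, orthonormal for the uniform probability on $\mathcal C$. With $N_i(z)=\mathbf 1\{Y_i\le z,\delta_i=1\}$, define
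$$G(z)=\frac{J^d}n\sum_{X_i\in\mathcal C}\mathbf 1\{Y_i\ge z\}\phi(X_i)\phi(X_i)^\top,$$
$$\widehat\Lambda(z\mid x)=\frac{J^d}n\sum_{X_i\in\mathcal C}\int_0^z\mathbf 1\{G(u)\succeq\tfrac12\kappa^2I\}\,\phi(x)^\top G(u)^{-1}\phi(X_i)\,dN_i(u).$$
Take $\widehat\Lambda=0$ for $z\le0$, and set $\widehat S(z\mid x)=\exp\{-\sup_{u\le z}\widehat\Lambda(u\mid x)\}$.

**Lemma A.3 (Completion error).** *Let $F^\dagger$ be the conditional CDF of the $\widehat S$-completion, given the pilot sample. In the settings of Theorem 2(i) and (ii), respectively,*
$$\mathbb E\sup_{z<1}|F^\dagger-F^*|^2(z\mid X)\lesssim n^{-1},\qquad\mathbb E\sup_{z<1}|F^\dagger-F^T|^2(z\mid X)\lesssim n^{-2s/(2s+d)} .$$

## B. Mathematical Proofs

### B.1 Proof for Lemma A.1

Given $X$, let $Z\sim H$ be independent of the noise, and let primes denote conditionally independent copies. Then
$$\mathcal D(F_U,H)=\mathbb E|U-Z|-\tfrac12\mathbb E|U-U'|-\tfrac12\mathbb E|Z-Z'| .$$
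The function $u\mapsto\mathbb E(|u-Z|\mid X)$ has derivative $2H-1$, which is $2B$-Lipschitz. Adding $D$ to $U$ therefore raises the first term by at most $\langle2H(U)-1,D\rangle+B\|D\|^2$. By convexity of the absolute value, it raises $\frac12\mathbb E|U-U'|$ by at least
$$\tfrac12\mathbb E\{\operatorname{sgn}(U-U')(D-D')\}=\langle2\widetilde F_U(U)-1,D\rangle .$$
Subtraction gives the first inequality.

For the second, fix $x$ and put $\psi=F_U-H$. This function has bounded variation and vanishes at $\pm\infty$. Its jumps are positive, and at each jump
$$\tfrac13(\psi_+^3-\psi_-^3)=\widetilde\psi^2(\psi_+-\psi_-)+\tfrac1{12}(\psi_+-\psi_-)^3 .$$
The chain rule thus gives $0=\int d(\psi^3/3)\ge\int\widetilde\psi^2\,d\psi$. Hence $\int\widetilde\psi^2dF_U\le\int\psi^2dH\le B\int\psi^2dz$. Integrate over $x$. ∎

### B.2 Proof for Proposition 1

Measuring the energy relative to a moving reference is the modulated-energy method of Serfaty (2020). Jiang et al. (2026) use it alongside a quadratic transport cost for particle systems. Here it allows the term containing $K$ and the irregular part of the gradient to be discarded by its sign. Constants in this proof depend only on $B$.

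*The ideal step.* Let $\Phi_k(z)=z-\eta\rho\,v_k(z\mid x)$, and suppose that $H_k'\le B$. Almost everywhere,
$$\Phi_k'\ge1-\eta\rho B+\eta\rho H_k'\ge1-\eta B^2>0 .$$
So $\Phi_k$ is an increasing bi-Lipschitz bijection of $\mathbb R$, and $H_{k+1}\circ\Phi_k=H_k$. It follows that
$$H_{k+1}'\circ\Phi_k\le\frac{H_k'}{1-\eta\rho B+\eta\rho H_k'}\le B .$$
By induction, every $H_k$ has density at most $B$.

Put $\mathcal E_k=\mathcal D(F_{U_k},H_k)$, $e_k=(H_k-\widetilde F_{U_k})(U_k)$ and $U^+=\Phi_k(U_k)$. Since $F_{U^+}\circ\Phi_k=F_{U_k}$ and $\Phi_k'\le1+\eta BL_k$, a change of variables gives
$$\mathcal D(F_{U^+},H_{k+1})\le(1+\eta BL_k)\mathcal E_k,\qquad(H_{k+1}-\widetilde F_{U^+})(U^+)=e_k .$$

*The distance between laws.* We have $U_{k+1}=U^+-\eta\{g_k-\rho v_k(U_k)\}$ and $|v_k|\le1$. Lemma A.1, applied at $U^+$, yields
$$\mathcal E_{k+1}\le(1+\eta BL_k)\mathcal E_k-2\eta\langle e_k,g_k-\rho v_k(U_k)\rangle+2B\eta^2(\|g_k\|^2+B^2).\tag{6}$$
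Because $(F^\circ-\widetilde F_{U_k})(U_k)=e_k+v_k(U_k)$,
$$\mathbb E(g_k\mid\mathcal F_k)-\rho v_k(U_k)=Ke_k+(K-\rho)v_k(U_k)+\zeta_k .$$
The contribution $-2\eta\langle e_k,Ke_k\rangle$ is nonpositive, and we drop it. With $\mathsf d_k=\|(K-\rho)\bar v_k\|$,
$$\|(K-\rho)v_k(U_k)\|\le\mathsf d_k+2BL_k\|U_k-\bar U_k\| .$$
Let $\mathsf a_k^2=\mathbb E\mathcal E_k$ and $\mathsf b_k^2=\mathbb E\|U_k-\bar U_k\|^2$. Lemma A.1 gives $\mathbb E\|e_k\|^2\le B\mathsf a_k^2$. Taking expectations in (6) and using Cauchy–Schwarz,
$$\mathsf a_{k+1}^2-\mathsf a_k^2\lesssim\eta\,\mathsf a_k\{L_k(\mathsf a_k+\mathsf b_k)+\mathsf d_k+\beta\}+\eta^2V .\tag{7}$$
Define the nondecreasing sequence
$$\mathsf s_k=\eta\sum_{j<n}\mathsf d_j+t_n\beta+\sqrt{t_n\eta V}+\eta\sum_{j<k}L_j(\mathsf a_j+\mathsf b_j).$$
Since $\mathsf a_0=0$, summing (7) gives $\max_{j\le k}\mathsf a_j^2\lesssim\mathsf s_k\max_{j\le k}\mathsf a_j+\mathsf s_k^2$. Therefore $\max_{j\le k}\mathsf a_j\lesssim\mathsf s_k$.

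*The distance between generators.* We have $U_k-\bar U_k=-\eta\sum_{j<k}(g_j-\rho\bar v_j)$, where
$$g_j-\rho\bar v_j=\{g_j-\mathbb E(g_j\mid\mathcal F_j)\}+Ke_j+K\{v_j(U_j)-\bar v_j\}+(K-\rho)\bar v_j+\zeta_j .$$
The first terms are orthogonal martingale differences. Hence
$$\mathsf b_k\lesssim\sqrt{t_n\eta V}+\eta\sum_{j<k}(\mathsf a_j+L_j\mathsf b_j+\mathsf d_j+\beta)\lesssim(1+t_k)\mathsf s_k .$$

Combining the two bounds gives $\mathsf s_{k+1}\le\{1+C_1\eta(1+t_k)L_k\}\mathsf s_k$ for a constant $C_1$. Thus $\mathsf a_n\lesssim e^{C_1\Lambda}\mathsf s_0$. Finally, $\mathsf s_0^2\le3t_n^2(n^{-1}\sum_j\mathsf d_j^2+\beta^2+V/n)$. ∎

### B.3 Proof for Proposition 2

The identity $H_{k+1}\circ\Phi_k=H_k$ gives $H_k(\bar U_k)=\epsilon$. So $\bar v_k=F^\circ(\bar U_k)-\epsilon$, and
$$\bar U_{k+1}=\bar U_k-\eta\Psi(y,\bar U_k),\qquad\Psi(y,u)=\rho(x)\{F^\circ(u\mid x)-\epsilon\}.\tag{8}$$
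By induction, $\bar U_k(x,\cdot)$ is an increasing bijection of $[0,1]$. Hence $v_k$ vanishes outside $(0,1)$, and $\bar v_k$ vanishes at $\epsilon\in\{0,1\}$. For small $\eta$,
$$0\le1-\eta\,\partial_u\Psi\le1-\eta\kappa^2 .\tag{9}$$

Let $Q$ and $f$ be the conditional quantile function and density of $F^\circ$. Since $\Psi(y,Q)=0$, (8) and (9) give $|\bar U_k-Q|\le e^{-\kappa^2t_k}$. This proves the bound on $\|v_k\|_\infty$.

Put $P_k=\partial_\epsilon\bar U_k$ and $P=1/f(Q)$. Both are at least $1/B$, and differentiating (8) gives
$$P_{k+1}-P=\{1-\eta\rho f(\bar U_k)\}(P_k-P)+\eta\rho P\{f(Q)-f(\bar U_k)\}.$$
The last term has absolute value $\lesssim\eta e^{-\gamma\kappa^2t_k}$. As $\gamma\le1/2$, iteration gives $|P_k-P|\lesssim e^{-\gamma\kappa^2t_k}$. Now
$$v_k'(\bar U_k)=\{f(\bar U_k)-f(Q)\}+(1/P-1/P_k),\qquad\partial_\epsilon\bar v_k=f(\bar U_k)P_k-1 .$$
These identities give the bounds on $L_k$ and $\partial_\epsilon\bar v_k$.

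It remains to bound the $C^s$ norms. Note that $\|\Psi\|_{C^s}\lesssim1$. We repeatedly use the fact that a recursion $z_{k+1}\le(1-\eta\kappa^2)z_k+O(\eta)$ is bounded uniformly in $k$ and $\eta$. By (8) and (9), the $\min(s,1)$-Hölder constant of $\bar U_k$ satisfies such a recursion. This settles $s\le1$, because $F^\circ$ is Lipschitz in $z$.

For $s>1$ and a multi-index with $1\le|\iota|\le r$, the chain rule gives
$$\partial^\iota\bar U_{k+1}=\{1-\eta\,\partial_u\Psi(y,\bar U_k)\}\partial^\iota\bar U_k-\eta E_{\iota,k}.$$
Here $E_{\iota,k}$ is a fixed polynomial in the derivatives of $\Psi$ of order at most $|\iota|$, evaluated at $(y,\bar U_k)$, and in the derivatives of $\bar U_k$ of order less than $|\iota|$. Induction on $|\iota|$ bounds $\|\partial^\iota\bar U_k\|_\infty$ uniformly in $k$.

The derivatives of order less than $r$ are then uniformly Lipschitz. For $|\iota|=r$, both $E_{\iota,k}$ and $\partial_u\Psi(y,\bar U_k)$ consequently have bounded $(s-r)$-Hölder constants. The Hölder constant of $\partial^\iota\bar U_k$ therefore satisfies a recursion of the same form. Thus $\bar U_k$, and hence $\bar v_k$, is bounded in $C^s$. Under (B3) the argument applies to the periodic extensions. ∎

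### B.4 Proof for Lemma A.2

*Step 1: linearization.* This is the lazy-training argument of Chizat et al. (2019). Let $|\cdot|$ denote the Euclidean norm. While $|\omega-\omega_0|\le1$, we have $|\varphi_\omega(y)|\lesssim\alpha$, and $\omega\mapsto\varphi_\omega(y)$ has Lipschitz constant $\lesssim\alpha M^{-1/2}$. Since $|\chi_j|\le1$,
$$|c_k|\lesssim t_n\alpha\|A\|,\qquad|\omega_{k+1}-\omega_k|\lesssim\eta t_n\alpha^2\|A\|M^{-1/2}.$$
Both $\alpha$ and $\|A\|$ are bounded by powers of $n$ that do not depend on $q$. For large $q$, induction therefore keeps $|\omega_k-\omega_0|\le1$ for all $k\le n$. Write
$$U_{k+1}-U_k=-\frac\eta m\sum_j\chi_j\,\varphi_{\omega_k}^\top A\varphi_{\omega_k}(y_j)+c_{k+1}^\top(\varphi_{\omega_{k+1}}-\varphi_{\omega_k}).$$
The last term, and the error from replacing $\omega_k$ by $\omega_0$ in the first, are uniformly $\lesssim\eta t_n^2\alpha^4\|A\|^2/M$. This proves (i).

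*Step 2: concentration at initialization.* The kernel $\varphi(y)^\top\varphi(y')$ is an average of $M$ i.i.d. functions. Their sizes and Lipschitz constants are bounded by powers of $n$ that do not depend on $q$. Apply Hoeffding's inequality on a grid of polynomial size. For any fixed $q'$ and sufficiently large $q$, with probability at least $1-1/n$,
$$\sup_{y,y'}|\varphi(y)^\top\varphi(y')-\mathbb E\,\varphi(y)^\top\varphi(y')|\le n^{-q'} .\tag{10}$$

*Step 3: the cosine network.* Let $\Omega$ be the event (10) with $q'=1/2$. The mean kernel is $\sum_{j\in\mathcal J}e^{2\pi\mathrm i\,j^\top(y-y')}$. This is the kernel of the Lebesgue-orthogonal projection $\Pi$ onto the frequencies in $\mathcal J$.

Its diagonal is $|\mathcal J|\lesssim h^{-d-s}$, and its slices have norm $(2\lceil h^{-1}\rceil+1)^d$. It acts on $\mathcal H$ as $v\mapsto\Pi(pv)$, with norm at most $B$. This proves (ii). The function $pv$ is periodic and $C^s$ in $x$, and periodic and Lipschitz in $\epsilon$. Jackson's inequality in the two groups of variables gives $\|\Pi(pv)-pv\|\lesssim h^s$. Since $n^{-1/2}\le h^s$, (iii) follows.

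*Step 4: the rectified network at infinite width.* For $c$ square integrable under the initialization law, let $u_c(y)=\mathbb E\{c(w,b)\sigma(w^\top y-b)\}$. These functions form the Sobolev space $H^{s_0}([0,1]^{d+1})$, and the least $\|c\|_2$ representing a function is an equivalent norm (compare Bach, 2023).

To verify this, take a smooth cutoff supported inside the range of $b$ and equal to one on the range of $w^\top y$. The cutoff and Taylor's formula identify the functions $u_c$, with equivalent least norms, with the ridge integrals $\int g_w(w^\top y)\,dw$ for which $\int\|g_w\|^2_{H^{\ell+1}(\mathbb R)}dw<\infty$. Fourier inversion in polar coordinates writes $u\in H^{s_0}(\mathbb R^{d+1})$ in this form, with $\widehat g_w(t)\propto|t|^d\widehat u(tw)$. For this choice,
$$\int\|g_w\|_{H^{\ell+1}}^2dw\asymp\int(1+|\xi|^2)^{\ell+1}|\xi|^d|\widehat u(\xi)|^2d\xi\lesssim\|u\|_{H^{s_0}}^2 .$$
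Conversely, symmetrize a given family so that $g_{-w}(t)=g_w(-t)$. The same formula bounds the $H^{s_0}$ norm of its part with frequencies $|t|>1$. The remaining part has bounded derivatives of every order.

Let $\mathcal K_\infty$ be the kernel $\varphi^\top(\Sigma+\lambda I)^{-1}\varphi$ built from the infinite feature map, where $\Sigma=\int\varphi\varphi^\top d\mu$. For a finite signed measure $\pi$,
$$\iint\mathcal K_\infty\,d\pi\,d\pi=\sup\Big\{\Big(\int u_c\,d\pi\Big)^2:\|u_c\|^2+\lambda\|c\|_2^2\le1\Big\}.$$
Extend such a $u_c$ to a function $u$ on $\mathbb R^{d+1}$, by an operator bounded on both $L^2$ and $H^{s_0}$ (Stein, 1970, Chapter VI, and interpolation). By (B1), $\int(1+|h\xi|^{2s_0})|\widehat u|^2\lesssim1$.

Since $2s_0>d+1$, Cauchy–Schwarz gives $u(y)^2\lesssim h^{-d-1}$. Applying it only in the $d$ covariate frequencies, with Plancherel's identity in the last, gives $\int u(x,e)^2de\lesssim h^{-d}$. So $\mathcal K_\infty$ satisfies the diagonal and slice bounds in (ii).

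Let $K_\infty$ be the operator of $\mathcal K_\infty$. Then $K_\infty v$ is the function $u_c$ that minimizes $\|v-u_c\|^2+\lambda\|c\|_2^2$. Extend $v$ to a compactly supported $C^s$ function, so that $\int_{|\xi|>t}|\widehat v|^2\lesssim t^{-2s}$. Its Fourier truncation $v_h$ at radius $1/h$ satisfies $\|v-v_h\|\lesssim h^s$. Since $s<s_0$, a dyadic sum gives $\|v_h\|_{H^{s_0}}\lesssim h^{s-s_0}$. Hence $\|K_\infty v-v\|\lesssim h^s$.

*Step 5: finite width and the empirical preconditioner.* This step uses the usual perturbation argument for ridge regression with random features (Rudi and Rosasco, 2017). Return to the $M$ features, and put $\psi=(\Sigma+\lambda I)^{-1/2}\varphi$ and $\mathcal K_M(y,y')=\psi(y)^\top\psi(y')$.

For either feature map, let $\mathsf k(y,y')=\varphi(y)^\top\varphi(y')$, with integral operator $\mathsf L$. By the Woodbury identity, the regularized kernel equals
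$$\lambda^{-1}\{\mathsf k(y,y')-\langle\mathsf k(y,\cdot),(\mathsf L+\lambda)^{-1}\mathsf k(y',\cdot)\rangle\}.$$
On the event (10), it follows that $\|\mathcal K_M-\mathcal K_\infty\|_\infty\lesssim\lambda^{-3}n^{-q'}$. This is at most $n^{-1/2}$ for large $q'$. Thus $\mathcal K_M$ inherits the bounds of Step 4. Fix such an initialization.

Let $\Gamma_x=\int_0^1\psi(x,e)\psi(x,e)^\top de$. Its norm equals that of the slice of $\mathcal K_M$ at $x$, so $\|\Gamma_x\|\lesssim h^{-d}$. Also $\mathbb E\Gamma_X\preceq I$, and hence $\|\mathbb E\Gamma_X^2\|\lesssim h^{-d}$. With $\Xi=n^{-1}\sum_i(\Gamma_{X_i}-\mathbb E\Gamma_X)$,
$$\mathcal K(y,y')=\psi(y)^\top(I+\Xi)^{-1}\psi(y').$$

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric $M\times M$ matrices with $\|S_i\|\le L$ and $\|\sum_i\mathbb ES_i^2\|\le\varsigma$, it states that
$$\mathbb P\Big(\Big\|\sum_iS_i\Big\|\ge t\Big)\le2M\exp\{-t^2/(2\varsigma+2Lt/3)\}.$$
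For $\Xi$ we have $L,\varsigma\lesssim h^{-d}/n\le n^{-2s/(2s+d)}$. Hence $\|\Xi\|\le1/2$ except with probability $\lesssim1/n$. Let $\Omega$ be the intersection of this event with (10).

The map $\mathsf Bc=c^\top\psi$ from $\mathbb R^M$ to $\mathcal H$ has norm at most one, and $K=\mathsf B(I+\Xi)^{-1}\mathsf B^*$. On $\Omega$ we have $(I+\Xi)^{-1}\preceq2I$, which proves (ii). Moreover, $\mathsf B\mathsf B^*$ is the operator of $\mathcal K_M$, and on $\Omega$ we have $\|(K-\mathsf B\mathsf B^*)v\|\le2|\Xi\mathsf B^*v|$. Finally,
$$\mathbb E|\Xi\mathsf B^*v|^2\le n^{-1}\|\mathbb E\Gamma_X^2\|\,\|v\|^2\lesssim h^{-d}/n\le h^{2s}.$$
This proves (iii). ∎

### B.5 Proof for Theorem 1

Condition on a pilot sample and an initialization in $\Omega$, and let $\mathcal F_k$ contain the first $k$ steps. Let $g_k$ be the expression in braces in Lemma A.2(i). Since
$$\mathbb E(\chi_j\mid\mathcal F_k,y_j)=\widetilde F^Z(u_j\mid X)-\widetilde F_{U_k}(u_j\mid X),$$
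the mean condition of Proposition 1 holds with
$$\zeta_k=K\{(\widetilde F^Z-F^\circ)(U_k)\}+\mathbb E(\varrho_k\mid\mathcal F_k).$$
As $F^\circ$ is continuous, we may take $\beta\lesssim\Delta+n^{-1/2}$.

For the second moment, put $\mathsf v=m^{-1}\sum_j\chi_jA^{1/2}\varphi(y_j)$. Then $\|g_k-\varrho_k\|^2\le\|K\|\,|\mathsf v|^2$. Given $(\mathcal F_k,X,Z)$, the mean of $\mathsf v$ is $\int_0^1\bar\chi(e)A^{1/2}\varphi(X,e)\,de$ for a function with $|\bar\chi|\le1$. By the slice bound, its squared norm is $\lesssim h^{-d}$.

Changing one noise changes $\mathsf v$ by at most $4m^{-1}\sup_y\mathcal K(y,y)^{1/2}$. The Efron–Stein inequality therefore bounds its total conditional variance by a constant times $h^{-d-\theta}/m$. By (4), we may take
$$\frac Vn\lesssim\frac{h^{-d}}n+\frac{h^{-d-\theta}}{nm}\lesssim h^{2s}.$$

Proposition 2 gives $\Lambda\lesssim1$. Since $t_n=\kappa^{-2}\log n$, it also gives $\mathcal D(H_n,F^\circ)\le B^2n^{-2}$. Apply Proposition 1, with $B$ enlarged to bound $\|K\|$. Averaging over $\Omega$ and using Lemma A.2(iii), we obtain
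$$\mathbb E\,\mathbf 1_\Omega\mathcal D(F_{U_n},F^\circ)\lesssim(h^{2s}+\mathbb E\Delta^2)\log^2n .$$
The integral in the theorem is at most one, so $\Omega^c$ contributes $\lesssim1/n$. ∎

### B.6 Proof for Lemma A.3

Fix $x$ and $u\le z<1$, and put $\vartheta=\widehat S(z)/\widehat S(u)\in[0,1]$. The identity $\vartheta\widehat S(u)=\widehat S(z)$ holds even when $\widehat S(u)=0$. For any survival function $S$, it gives
$$|\vartheta S(u)-S(z)|\le2\sup_{z'<1}|\widehat S(z')-S(z')| .\tag{11}$$

*Pooled tail.* Let $e_n$ be the sum of the uniform errors of the empirical versions of $\mathbb P(Y\ge z)$ and $\mathbb P(Y\le z,\delta=1)$. Lemma S.2 of Pathak et al. (2026) and its proof show that $S^\#\ge\kappa$ below $1$, and that $\sup_{z<1}|\widehat S-S^\#|\lesssim e_n$ when $e_n\le\kappa/2$. The latter bound is trivial otherwise. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb Ee_n^2\lesssim1/n$. Apply (11) with $S=S^\#$, divide by $S^\#(u)$, and average over the censored records.

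*Conditional tail.* Let $S=1-F^T$. By conditional independence,
$$F^T(z\mid x)-F^\dagger(z\mid x)=\int_{u\le z}\Big\{S(u\mid x)\frac{\widehat S(z\mid x)}{\widehat S(u\mid x)}-S(z\mid x)\Big\}\,\mathbb P(C\in du\mid x).$$
By (11), it suffices to bound $\mathbb E\sup_{z<1}|\widehat S-S|^2(z\mid x)$ uniformly in $x$.

We have $|\phi|\lesssim1$, $G(z)\succeq G(1)$ and $\mathbb EG(1)\succeq\kappa^2I$. By Chebyshev's inequality, $G(1)\succeq\frac12\kappa^2I$ except with probability $\lesssim J^d/n$.

Split each $N_i$ into its compensator and a martingale. The integrands in $\widehat\Lambda$ are bounded and predictable, and the martingales are orthogonal. By Doob's inequality, the expected squared supremum of the martingale part of $\widehat\Lambda$ is $\lesssim J^d/n$.

When $G(1)\succeq\frac12\kappa^2I$, the least-squares weights reproduce polynomials of degree $r$. By Taylor expansion of the hazard rate at $x$, the compensator part differs uniformly from the cumulative hazard by
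$$\lesssim J^{-s}(J^d/n)\,\#\{i:X_i\in\mathcal C\}.$$
This has second moment $\lesssim J^{-2s}$. Taking the running supremum and the negative exponential does not increase the uniform error. On the exceptional event, $|\widehat S-S|\le1$. The total is $\lesssim J^{-2s}+J^d/n$, as required. ∎

### B.7 Proof for Theorem 2

Let $F=F^*$ in part (i) and $F=F^T$ in part (ii), and let $f$ be its density on $[0,1)$. The randomization by $W$ in Section 3.3 turns $F$ into the CDF $F^\circ$ given on $[0,1]$ by
$$1-F^\circ(z)=\{1-F(z)\}\mathbb P(W>z)+(1-z)\int_0^z\frac{1-F(u)}{1-u}\,\mathbb P(W\in du).\tag{12}$$
Its density is
$$f(z)\,\mathbb P(W>z)+\int_0^z\frac{1-F(u)}{1-u}\,\mathbb P(W\in du).$$
This is at least $\kappa$, because $1-F(u)\ge\kappa(1-u)$. The density of $W$ is smooth and vanishes near $1$. Hence $F^\circ(1-)=1$, and $F^\circ$ satisfies (B2) and (B3) with the same $\kappa$ and a larger $B$. Also $F^\circ=F$ on $[0,a]$.

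The response CDF $F^Z$ is obtained from $F^\dagger$ by (12), and this map does not increase uniform distances. Lemma A.3 therefore gives $\mathbb E\Delta^2\lesssim h^{2s}$. By the definition of clipping,
$$\mathcal D(\widehat F_n,F_a)=\mathbb E_X\int_0^a\{F_{U_n}(z\mid X)-F^\circ(z\mid X)\}^2dz .$$
Theorem 1 bounds the expectation of this quantity by a constant times $h^{2s}\log^2n\le\varepsilon_{n,m}$. For part (i), apply (2). ∎

### B.8 Proof for Theorem 3

We use Assouad's method. Take $X$ uniform and $C=\infty$, so that $F_a^*=F_a^T$. Let $\phi_0\ne0$ be smooth with compact support in $(0,1)^d$. Let $\psi_0\ne0$ be smooth with compact support in $(0,a)$ and integral zero. Put $J=\lceil n^{1/(2s+d)}\rceil$.

For signs $\varsigma_j\in\{-1,1\}$ indexed by $j\in\{0,\dots,J-1\}^d$, give $T$ the conditional density
$$\tfrac12+c_1J^{-s}\sum_j\varsigma_j\,\phi_0(Jx-j)\,\psi_0(z),\qquad0\le z<1,$$
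and place the remaining mass beyond $1$. For a small constant $c_1>0$, all the assumptions of Theorem 2 hold, including periodicity.

Changing one sign changes $F_a^T$ on one cube only, by an amount $\asymp c_1^2J^{-2s-d}$ in $\mathcal D$. The Kullback–Leibler divergence between the two laws of the sample is $\lesssim nc_1^2J^{-2s-d}\le c_1^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$.

Given an estimator, guess each sign by choosing the nearer of the two alternatives on its cube. Under uniformly random signs, each guess is wrong with probability at least $1/4$. A wrong guess forces an error $\gtrsim J^{-2s-d}$ on that cube. Summing over the $J^d$ cubes gives an average risk $\gtrsim J^{-2s}\asymp n^{-2s/(2s+d)}$. ∎
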